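\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ER}{\Xi_{\mathcal G}}
\newcommand{\sig}{\overline{\sigma}}
\newcommand{\yb}{\overline{y}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Short Proof of the Tradeoff Between Risk and Connectivity\\
in Linear Consensus Networks with Uniform Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Somarakis, Ghaedsharaf and Motee computed the steady-state risk of large fluctuations in stable linear consensus networks with a connected undirected graph, a uniform delay $\tau$ and additive white noise. They then derived a tradeoff between this risk and the total effective resistance. We give a short proof of both results. One integration by parts identifies the energy of each stable mode with the real part of its transfer function at a single frequency, so no boundary value problem or contour integral is needed. The tradeoff then follows from one bound on the effective resistance. Its printed statement needs correction: the value-at-risk bound is proportional to $\tau$ rather than $\sqrt\tau$, and a square root is missing in the bound for exponential utility. In the corrected value-at-risk bound, the original constant is shown to be best possible for every network size.
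\end{abstract}

\section{Introduction}

Teams of vehicles, clocks in a sensor network and many other distributed systems seek agreement by averaging information that is noisy and out of date. Noise prevents exact agreement, and a designer needs to know how large the disagreement can become. Stronger coupling helps when there is no delay, but with delay it makes the agents overcorrect. In \cite{SGM}, Somarakis, Ghaedsharaf and Motee quantify this effect for stable linear consensus networks with a connected undirected graph and a single delay $\tau$. They express the steady-state risk of a scalar disagreement through the Laplacian spectrum \cite[Theorem~2]{SGM}. Their main result \cite[Theorem~8]{SGM} is a lower bound on the product of this risk and the square root of the total effective resistance.

Both results rest on the energy of the fundamental solution $\varphi$ of $\dot\varphi(t)=-a\varphi(t-\tau)$, which is
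\begin{equation}\label{eq:energy}
\int_0^\infty\varphi^2(t)\,dt=\frac{\cos(a\tau)}{2a\,(1-\sin(a\tau))}
\qquad\text{for } a>0,\quad 0\le a\tau<\frac\pi2 .
\end{equation}
This formula is classical, and there are two established routes to it. In \cite{KM}, K\"uchler and Mensch combine the differential equation of the autocovariance with its symmetry, and solve the resulting boundary value problem on $[0,\tau]$. The delay Lyapunov equation in \cite{JVM} and the proof in \cite[Appendix~A]{SGM} follow the same route. In \cite{WM}, Walton and Marshall evaluate quadratic costs of delay systems by Parseval's theorem and contour integration. They split the integrand so that only finitely many residues contribute, which for the equation above lie at $\pm\ii a$. Formula \eqref{eq:energy} is applied to the modes of a network in \cite{HSK}, to performance limits and network design in \cite{GSSM}, and recently to cascading failures in \cite{LPSM}.

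In this paper we obtain \eqref{eq:energy}, in the same range of parameters, from the identity
\[
\int_0^\infty\varphi^2(t)\,dt=\int_0^\infty\varphi(t)\cos(at)\,dt ,
\]
which takes one integration by parts. Its right side is linear in $\varphi$ and can be read off from the delay equation. The closest earlier idea is that of \cite{WM}, whose method already singles out the frequency $a$. Our argument is a real-variable counterpart of their cancellation. We then derive the tradeoff by applying one bound on the effective resistance to every mode. The modal decomposition, the Gaussian calculations and the passage from variance to risk are as in \cite{SGM}, and are included in full.

The tradeoff cannot be proved exactly as printed in \cite{SGM}, because two slips make that statement false for some parameters. In particular, its value-at-risk inequality fails for every $0<\tau<1$. We prove all three of its inequalities in corrected form, and we show that the corrected value-at-risk bound cannot be improved. Remark~\ref{rem:printed} compares the two statements. All references to \cite{SGM} are to the arXiv version, and the proofs are collected in the Appendix.

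\section{Preliminaries}

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1_n$ is the vector of ones, and $\mathbf e_1$ is the first standard basis vector of $\R^n$.

\medskip
\noindent{\it Algebraic Graph Theory:}
Let $\mathcal G$ be a graph on $n\ge2$ nodes with link weights $k_{ij}$.

\begin{assum}\label{as:graph}
The weights satisfy $k_{ij}=k_{ji}\ge0$ and $k_{ii}=0$, and $\mathcal G$ is connected.
\end{assum}

The Laplacian $L$ has off-diagonal entries $-k_{ij}$ and zero row sums. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $\mathbf q_1=\mathbf 1_n/\sqrt n,\mathbf q_2,\dots,\mathbf q_n$. Connectivity is measured by the total effective resistance
\begin{equation}\label{eq:resistance}
\ER=n\sum_{j=2}^n\frac1{\lambda_j},
\end{equation}
which is small when the graph is strongly coupled.

\medskip
\noindent{\it Delay Equations:}
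For $a>0$ and $\tau\ge0$, the fundamental solution $\varphi$ vanishes on $(-\infty,0)$, is locally absolutely continuous on $[0,\infty)$, and satisfies
\begin{equation}\label{eq:dde}
\varphi(0)=1,\qquad \dot\varphi(t)=-a\varphi(t-\tau)\quad\text{for almost every } t>0 .
\end{equation}
We use two textbook facts, both of which are also used in \cite{SGM}.
\begin{itemize}
\item[(F1)] If all roots of $s+ae^{-s\tau}=0$ have negative real part, then $|\varphi(t)|\le Ke^{-\gamma t}$ for some $K,\gamma>0$ and all $t\ge0$ \cite[Chapter~1]{HVL}.
\item[(F2)] If $w$ is a standard Brownian motion, then the solution of $d\xi(t)=-a\xi(t-\tau)\,dt+b\,dw(t)$ with a continuous initial function is given by variation of constants \cite{KM,Moh}:
\[
\xi(t)=\varphi(t)\xi(0)-a\int_{-\tau}^0\varphi(t-\tau-r)\xi(r)\,dr+b\int_0^t\varphi(t-r)\,dw(r).
\]
\end{itemize}

\section{Problem Statement}

The network of \cite{SGM} and its scalar observable are
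\begin{equation}\label{eq:network}
d\mathbf x_t=-L\,\mathbf x_{t-\tau}\,dt+b\,d\mathbf w_t,\qquad y_t=\mathbf c^T\mathbf x_t .
\end{equation}
Here $\mathbf w_t$ is a standard Brownian motion in $\R^n$. The initial function on $[-\tau,0]$ is continuous and independent of the noise.

\begin{assum}\label{as:net}
The delay satisfies $0\le\lambda_n\tau<\pi/2$. Moreover, $b\ne0$, $\mathbf c\ne\mathbf 0$ and $\mathbf c^T\mathbf 1_n=0$.
\end{assum}

We write $c_k^Q=\mathbf q_k^T\mathbf c$, so that $c_1^Q=0$ and $\sum_{k\ge2}(c_k^Q)^2=\|\mathbf c\|^2$. The risk in probability (value-at-risk) of a random variable $z$, and its risk in expectation for a utility $v$, are
\begin{align*}
\mathcal R_\varepsilon(z)&=\inf\{\delta\in\R:\ \mathbb P(z>\delta)<\varepsilon\}, && 0<\varepsilon<1,\\
\mathcal T_\varepsilon(z)&=\inf\{\delta\in\R:\ \mathbb E[v(z-\delta)]\le v(\varepsilon)\}, && \varepsilon>0,
\end{align*}
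with $\inf\emptyset=+\infty$.\footnote{The calculations in \cite{SGM} use this form of $\mathcal T_\varepsilon$, while the definition there has a strict inequality. The strict form can only increase $\mathcal T_\varepsilon$, so our lower bounds hold for both.} The utility is either quadratic, $v(z)=z^2$, or exponential, $v(z)=e^{\beta z}$ with $\beta>0$. We put $\erf(z)=\frac2{\sqrt\pi}\int_0^ze^{-t^2}dt$ and $S_\varepsilon=\erf^{-1}(1-\varepsilon)$, which is the number $S_\varepsilon(0)$ of \cite{SGM}.

The problem is to compute these risks for $|y_t|$ in steady state, and to determine how small they can be together with $\ER$.

\section{The Modal Dynamics}

In the eigenbasis of $L$, the observable part of network \eqref{eq:network} splits into scalar equations with gains $a=\lambda_2,\dots,\lambda_n$.

\subsection{Internal Stability}

The stability condition is classical \cite{Hayes}.

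\begin{lem}\label{lem:decay}
If $a>0$ and $0\le a\tau<\pi/2$, then $\varphi$ and $\dot\varphi$ decay exponentially.
\end{lem}

\subsection{The Energy of a Mode}

\begin{lem}\label{lem:energy}
If $a>0$ and $0\le a\tau<\pi/2$, then
\[
\int_0^\infty\varphi^2(t)\,dt=\int_0^\infty\varphi(t)\cos(at)\,dt=\frac{\cos(a\tau)}{2a\,(1-\sin(a\tau))}.
\]
\end{lem}

The reason for the first equality is that a delay does not change the integral of a function that vanishes for $t<0$. Hence $\int_0^\infty\dot\varphi\dot\psi=a^2\int_0^\infty\varphi\psi$ for every bounded solution $\psi$ of the delay equation, and $\int_0^\infty\varphi\,(\ddot\psi+a^2\psi)$ reduces to a boundary term. The proof writes down a solution $\psi$ for which $\ddot\psi+a^2\psi=a\varphi$.

\section{Risk Assessment in Steady State}

\begin{thm}\label{thm:risk}
Under Assumptions \ref{as:graph} and \ref{as:net}, $y_t$ converges in distribution to $\yb\sim\mathcal N(0,\sig^2)$, where
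\begin{equation}\label{eq:variance}
\sig^2=\frac{b^2}{2}\sum_{k=2}^n\frac{\cos(\lambda_k\tau)}{\lambda_k\,(1-\sin(\lambda_k\tau))}\,(c_k^Q)^2 .
\end{equation}
The risk in probability is
\begin{equation}\label{eq:R}
\mathcal R_\varepsilon(|\yb|)=\sqrt2\,S_\varepsilon\,\sig .
\end{equation}
The risk in expectation is as follows.

\noindent(i) For the quadratic utility, it is $+\infty$ if $\varepsilon^2<(1-\frac2\pi)\sig^2$, and otherwise
\begin{equation}\label{eq:Tq}
\mathcal T_\varepsilon(|\yb|)=\sqrt{\tfrac2\pi}\,\sig-\sqrt{\varepsilon^2-\big(1-\tfrac2\pi\big)\sig^2}.
\end{equation}
\noindent(ii) For the exponential utility,
\begin{equation}\label{eq:Te}
\mathcal T_\varepsilon(|\yb|)=\frac{\beta\sig^2}{2}+\frac1\beta\ln\Big(1+\erf\frac{\beta\sig}{\sqrt2}\Big)-\varepsilon .
\end{equation}
\end{thm}

This is \cite[Theorem~2]{SGM}. The argument of $\erf$ in \eqref{eq:Te} is misprinted there as $\beta\sig/2$, although the transient formula in \cite[Theorem~1]{SGM} has the correct denominator $\sqrt2$.

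\section{Fundamental Limits and Tradeoffs}

From now on $\tau>0$, since the bounds below are trivial without delay. Formula \eqref{eq:variance} then reads
\begin{equation}\label{eq:f}
\sig^2=b^2\tau\sum_{k=2}^n(c_k^Q)^2f(\lambda_k\tau),\qquad
f(x)=\frac{\cos x}{2x\,(1-\sin x)},\quad 0<x<\frac\pi2 .
\end{equation}
Let $z^+\approx0.739$ be the solution of $z=\cos z$. We first record the separate limits on fluctuations and on connectivity, known from \cite{SGM} and, for the variance, from \cite{HSK,GSSM}.

\begin{thm}\label{thm:limits}
Under Assumptions \ref{as:graph} and \ref{as:net} with $\tau>0$,
\[
\sig\ \ge\ \sigma_*:=|b|\,\|\mathbf c\|\sqrt{\frac{\tau}{2(1-\sin z^+)}}
\qquad\text{and}\qquad
\ER\ >\ \Xi_*:=\frac{2n(n-1)\tau}{\pi}.
\]
Consequently, each risk in Theorem \ref{thm:risk} is at least its value at $\sig=\sigma_*$.
\end{thm}

The joint limit is governed by the function
\[
p(x)=2f(x)\Big(\frac1x+\frac{2(n-2)}{\pi}\Big),\qquad 0<x<\frac\pi2 .
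\]
It is continuous and positive and tends to $+\infty$ at both endpoints, so it has a minimum $p^\dag>0$. This is the constant $p^\dag$ of \cite{SGM}, where it is defined as the least value taken by any of the functions
\[
p_k(x)=\frac{2f(x)}{x}\Big(k-1+\frac{2(n-k)}{\pi}x\Big),\qquad k=2,\dots,n .
\]
Indeed, $p_2=p$ and $p_k(x)-p(x)=(k-2)(1-\frac{2x}\pi)\frac{2f(x)}x\ge0$. Set
\[
\vartheta_*=|b|\,\|\mathbf c\|\,S_\varepsilon\sqrt{p^\dag},\qquad
\varrho_*=|b|\,\|\mathbf c\|\,\tau\sqrt{\frac{np^\dag}{2}} .
\]

\begin{thm}\label{thm:tradeoff}
Under Assumptions \ref{as:graph} and \ref{as:net} with $\tau>0$,
\begin{equation}\label{eq:trR}
\mathcal R_\varepsilon(|\yb|)\sqrt{\ER}\ \ge\ \vartheta_*\,\tau\sqrt n ,
\end{equation}
and the inequality is strict if $n\ge3$. For all $n\ge2$, the quadratic utility satisfies
\begin{equation}\label{eq:trQ}
\big(\mathcal T_\varepsilon(|\yb|)+\varepsilon\big)\sqrt{\ER}\ >\
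\bigg(\sqrt{\frac2\pi}+\frac1{2\varepsilon}\Big(1-\frac2\pi\Big)\sigma_*\bigg)\varrho_* ,
\end{equation}
and the exponential utility satisfies
\begin{equation}\label{eq:trE}
\big(\mathcal T_\varepsilon(|\yb|)+\varepsilon\big)\sqrt{\ER}\ >\
\frac\beta2\,\sigma_*\varrho_*+\frac1\beta\ln\Big(1+\erf\frac{\beta\sigma_*}{\sqrt2}\Big)\sqrt{\Xi_*}\,.
\end{equation}
\end{thm}

Inequality \eqref{eq:trR} is sharp already for the deviation of one agent from the network average.

\begin{prop}\label{prop:sharp}
Fix $n\ge2$, $\tau>0$, $b\ne0$ and $\mathbf c=\mathbf e_1-\frac1n\mathbf 1_n$. Over all weighted graphs that satisfy Assumptions \ref{as:graph} and \ref{as:net}, the infimum of $\mathcal R_\varepsilon(|\yb|)\sqrt{\ER}$ is $\vartheta_*\tau\sqrt n$. It is attained if and only if $n=2$.
\end{prop}

\begin{rem}\label{rem:printed}
Theorem \ref{thm:tradeoff} corrects \cite[Theorem~8]{SGM} in two places.

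(a) The printed statement has $\sqrt\tau$ in place of $\tau$ in \eqref{eq:trR} and in $\varrho_*$, because a factor $\tau^2$ becomes $\tau$ in the course of its proof. For $\tau\ge1$, inequalities \eqref{eq:trR} and \eqref{eq:trQ} imply the printed ones. The only exception is $n=2$, $\tau=1$, where the printed strict form of \eqref{eq:trR} fails by Proposition \ref{prop:sharp}. For $0<\tau<1$, the same proposition shows that the printed form of \eqref{eq:trR} is false for every $n$. The printed form of \eqref{eq:trQ} is then false for small $|b|$, because as $b\to0$ the ratio of its two sides tends to the corresponding ratio for \eqref{eq:trR}.

(b) The last term of \eqref{eq:trE} is printed as $\frac1{2\beta}\erf(\beta\sigma_*/2)\,\Xi_*$, because $\Xi_*$ is used as a lower bound for $\sqrt{\ER}$. Once the square root is restored, that term is smaller than ours, since $\ln(1+u)\ge u/2$ on $[0,1]$. Without the square root the inequality fails even for $\tau=1$. To see this, take the complete graph with weights $z^+/n$, for which $\sig=\sigma_*$ and $\ER=n(n-1)/z^+$. As $\beta\to0$, the left side tends to $\sigma_*\sqrt{2n(n-1)/(\pi z^+)}$. The printed right side tends to $\sigma_*n(n-1)/\pi^{3/2}$, which is larger when $n\ge6$.
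\end{rem}

\section{Discussion}

The simplification has two sources. The first is Lemma \ref{lem:energy}. The proof in \cite{SGM} introduces the autocorrelation of $\varphi$, establishes its symmetry, its differential equation and its value at lag $\tau$, and then solves a planar system with two-point boundary conditions. The frequency-domain route needs Parseval's theorem, a splitting of the integrand and contour integration. Here one integration by parts and one value of the transfer function suffice.

The second is the bound \eqref{eq:onebound} below, which has the same form for every mode. It makes it unnecessary to order the eigenvalues, to split a double sum, or to study the minimizers of the $n-1$ functions $p_k$. Proposition \ref{prop:sharp} shows that this step loses nothing in \eqref{eq:trR}. We do not claim that \eqref{eq:trQ} and \eqref{eq:trE} are sharp. Directed graphs and nonuniform delays are outside the scope of the argument, as they are in \cite{SGM}.

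\appendix

\section{The Scalar Delay Equation}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
Suppose that $s=-ae^{-s\tau}$ and $\re s\ge0$. Then $|s|\le a$, so $|\tau\im s|<\pi/2$ and
$\re s=-ae^{-\tau\re s}\cos(\tau\im s)<0$, a contradiction. Now apply (F1) and \eqref{eq:dde}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
For $t\in\R$ define
\[
\psi(t)=\int_0^\infty\varphi(t+r)\sin(ar)\,dr=\int_t^\infty\varphi(r)\sin\big(a(r-t)\big)\,dr .
\]
By Lemma \ref{lem:decay}, both integrals may be differentiated for $t>0$. The first gives $\dot\psi(t)=-a\psi(t-\tau)$, by \eqref{eq:dde}. The second gives
\[
\dot\psi(t)=-a\int_t^\infty\varphi(r)\cos\big(a(r-t)\big)\,dr
\qquad\text{and}\qquad
\ddot\psi+a^2\psi=a\varphi .
\]
Since $\psi$ and $\dot\psi$ are bounded and $\varphi(0)=1$, integration by parts yields
\[
a\int_0^\infty\varphi^2\,dt=\int_0^\infty\varphi\,(\ddot\psi+a^2\psi)\,dt
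=-\dot\psi(0)-\int_0^\infty\dot\varphi\,\dot\psi\,dt+a^2\int_0^\infty\varphi\,\psi\,dt .
\]
The last two terms cancel, because $\dot\varphi(t)\dot\psi(t)=a^2\varphi(t-\tau)\psi(t-\tau)$ and $\varphi$ vanishes on $(-\infty,0)$. As $-\dot\psi(0)=a\int_0^\infty\varphi(t)\cos(at)\,dt$, the first equality follows.

For the second, let $H=\int_0^\infty\varphi(t)e^{-\ii at}\,dt$. Integrating \eqref{eq:dde} against $e^{-\ii at}$ gives $\ii aH-1=-ae^{-\ii a\tau}H$. Hence
\[
\int_0^\infty\varphi(t)\cos(at)\,dt=\re H
=\frac1a\re\frac{1}{\cos(a\tau)+\ii\,(1-\sin(a\tau))}
=\frac{\cos(a\tau)}{2a\,(1-\sin(a\tau))}.\qedhere
\]
\end{proof}

\section{Proofs of the Network Results}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
We have $y_t=\sum_{k\ge2}c_k^Q\,\mathbf q_k^T\mathbf x_t$. The mode $\mathbf q_k^T\mathbf x_t$ solves the equation in (F2) with $a=\lambda_k$ and $w=\mathbf q_k^T\mathbf w$, and these are independent standard Brownian motions. Let $\varphi_k$ be its fundamental solution. By Lemma \ref{lem:decay}, the terms in (F2) that contain the initial function tend to zero almost surely. The rest of $y_t$ is a centered Gaussian variable with variance $b^2\sum_{k\ge2}(c_k^Q)^2\int_0^t\varphi_k^2(r)\,dr$. By Lemma \ref{lem:energy}, this variance tends to \eqref{eq:variance}, which proves the convergence.

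For $\yb\sim\mathcal N(0,\sig^2)$, integration against the Gaussian density gives $\mathbb E|\yb|=\sqrt{2/\pi}\,\sig$ and
\begin{align*}
\mathbb P(|\yb|>\delta)&=1-\erf\frac{\delta}{\sqrt2\,\sig}\qquad(\delta\ge0),\\
\mathbb E\big[(|\yb|-\delta)^2\big]&=\Big(\delta-\sqrt{\tfrac2\pi}\,\sig\Big)^2+\big(1-\tfrac2\pi\big)\sig^2,\\
\mathbb E\big[e^{\beta(|\yb|-\delta)}\big]&=e^{\beta^2\sig^2/2-\beta\delta}\Big(1+\erf\frac{\beta\sig}{\sqrt2}\Big).
\end{align*}
Comparing these with $\varepsilon$, $\varepsilon^2$ and $e^{\beta\varepsilon}$, respectively, and solving for $\delta$ gives \eqref{eq:R}, (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
Since $f'(x)/f(x)=1/\cos x-1/x$ has the sign of $x-\cos x$, the minimum of $f$ is $f(z^+)=1/(2(1-\sin z^+))$. Thus \eqref{eq:f} gives $\sig\ge\sigma_*$. Each $1/\lambda_j$ in \eqref{eq:resistance} exceeds $2\tau/\pi$, so $\ER>\Xi_*$. Finally, the three risks in Theorem \ref{thm:risk} are nondecreasing in $\sig$.
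\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
Fix $k\ge2$. In \eqref{eq:resistance}, keep the term $1/\lambda_k$ and use $1/\lambda_j>2\tau/\pi$ for the other $n-2$ terms:
\begin{equation}\label{eq:onebound}
\ER\ \ge\ n\tau\Big(\frac1{\lambda_k\tau}+\frac{2(n-2)}{\pi}\Big).
\end{equation}
Multiply by $b^2\tau(c_k^Q)^2f(\lambda_k\tau)$ and sum over $k$. By \eqref{eq:f},
\begin{equation}\label{eq:core}
\sig^2\,\ER\ \ge\ \frac{nb^2\tau^2}{2}\sum_{k=2}^n(c_k^Q)^2\,p(\lambda_k\tau)\ \ge\ \varrho_*^2 .
\end{equation}
If $n\ge3$, then \eqref{eq:onebound} is strict, and so is the first inequality in \eqref{eq:core}. Together with \eqref{eq:R}, this proves \eqref{eq:trR}.

For the quadratic utility we may assume that the risk is finite. Since $\sqrt{\varepsilon^2-u}<\varepsilon-u/(2\varepsilon)$ for $0<u\le\varepsilon^2$, formula \eqref{eq:Tq} gives
\[
\big(\mathcal T_\varepsilon(|\yb|)+\varepsilon\big)\sqrt{\ER}
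>\bigg(\sqrt{\frac2\pi}+\frac1{2\varepsilon}\Big(1-\frac2\pi\Big)\sig\bigg)\cdot\sig\sqrt{\ER}.
\]
For the exponential utility, \eqref{eq:Te} gives
\[
\big(\mathcal T_\varepsilon(|\yb|)+\varepsilon\big)\sqrt{\ER}
=\frac\beta2\,\sig\cdot\sig\sqrt{\ER}+\frac1\beta\ln\Big(1+\erf\frac{\beta\sig}{\sqrt2}\Big)\sqrt{\ER}.
\]
Inserting $\sig\sqrt{\ER}\ge\varrho_*$, $\sig\ge\sigma_*$ and $\ER>\Xi_*$ yields \eqref{eq:trQ} and \eqref{eq:trE}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Choose $\lambda\in(0,\frac\pi{2\tau})$ with $p(\lambda\tau)=p^\dag$, and let $\lambda<\mu<\frac\pi{2\tau}$. In the complete graph, give weight $\lambda/n$ to each link at node $1$ and weight $(\mu-\lambda/n)/(n-1)>0$ to every other link. Then $L\mathbf c=L\mathbf e_1=\lambda\mathbf c$. Also $L\mathbf u=\mu\mathbf u$ on the $(n-2)$-dimensional space of vectors with $u_1=0$ and $\mathbf 1_n^T\mathbf u=0$. Both assumptions therefore hold, and
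\[
\sig^2\,\ER=b^2\|\mathbf c\|^2\,\tau f(\lambda\tau)\cdot n\Big(\frac1\lambda+\frac{n-2}{\mu}\Big)
\ \longrightarrow\ \varrho_*^2\qquad\text{as }\mu\uparrow\frac{\pi}{2\tau}.
\]
By \eqref{eq:R} and \eqref{eq:trR}, this identifies the infimum. For $n=2$ the product equals $\varrho_*^2$. For $n\ge3$ the infimum is not attained, because \eqref{eq:trR} is strict.
\end{proof}

\end{document}
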